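# The Power of an Example in Estimating the Number of Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group test reports whether a set of items contains a defective one. A sampling query also returns a uniformly random defective item of the set. Ron and Tsur conjectured that, when all sets may be queried, such examples do not significantly speed up the estimation of the number of defective items.

We determine, up to absolute constants, the worst-case number of sampling queries needed to estimate this number within a factor $1+\epsilon$, with failure probability $\delta$, in $r$ rounds. The result holds for every $r$ and all large numbers $n$ of items, provided that $\epsilon\le1$, $\delta\le1/4$ and $\epsilon^{-2}\ln(1/\delta)\le n^{1/5}$. In this range, examples never save more than a factor $O(\log(2/\epsilon))$. In particular, they save only a constant factor when $\epsilon$ is constant. For non-adaptive algorithms they do save a factor $\Theta(\log(2/\epsilon))$.

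**Keywords and phrases** Group Testing, Estimation, Conditional Sampling, Rounds of Adaptivity

## 1 Introduction

An unknown set $I$ of $d$ *defective items* is hidden in $X=[n]$. An algorithm learns about $I$ by choosing *queries* $Q\subseteq X$. A *group test* tells it whether $Q\cap I$ is empty. A *sampling query* gives the same information and, when $Q\cap I\neq\emptyset$, an independent uniform element of $Q\cap I$. The task is to output an integer $D$ such that, for every $I$, we have $d\le D\le(1+\epsilon)d$ with probability at least $1-\delta$. An *$r$-round* algorithm submits its queries in $r$ batches, each chosen after the earlier ones have been answered. The case $r=1$ is the *non-adaptive* one.

For group tests and constant $\epsilon$ and $\delta$, Damaschke and Sheikh Muhammad [11] conjectured that a non-adaptive algorithm needs $\Omega(\log n)$ queries. Bshouty [3] and Ron and Tsur [15] proved this up to a factor $\log\log n$, and Bshouty, Cheung, Harcos, Hatami and Ostuni [5] removed that factor. An upper bound of $O(\log(1/\delta)\log n)$ appears in [3]. With unlimited adaptivity, a setting that goes back to Stockmeyer [16], $O(\log\log n+\epsilon^{-2}\log(1/\delta))$ tests suffice [4, 12]. See [10] for related bounds on counting RFID tags.

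Ron and Tsur [15] compared the two kinds of queries. They showed that examples can help exponentially when the queries must be intervals. They conjectured that examples give no significant speedup when the queries are unrestricted [15, Sections 1.3 and 1.5]. Sampling queries are the conditional samples of [6, 9], applied to the uniform distribution on $I$. They also model a SAT oracle that returns a random solution [8].

The closest earlier lower bounds for sampling concern constant $\epsilon$ and $\delta$ at the two extremes of adaptivity. There is a logarithmic non-adaptive bound [1] and an adaptive bound of $\tilde\Omega(\log\log n)$ [7, 8]. See [2] and [14] for the related problems of mass estimation and non-adaptive equivalence testing. These results do not say what examples are worth at high confidence, at high accuracy, or with a few rounds.

We answer this question for the worst-case number of queries. Throughout the paper, $n$ exceeds an absolute constant and
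$$0<\epsilon\le1,\qquad 0<\delta\le\tfrac14,\qquad \epsilon^{-2}\ln(1/\delta)\le n^{1/5}. \tag{1}$$
Write
$$k=\ln(1/\delta),\qquad L=\ln n,\qquad \Lambda=\ln(e/\epsilon).$$
Let $T_r$ be the least $s$ such that some $r$-round algorithm solves the task and always makes at most $s$ group tests. Define $S_r$ in the same way for sampling queries. Let
$$F_r(\alpha)=\max_{1\le j\le r}\left((r-j)^{r-j}\Big(\frac k\alpha\Big)^{2^j-1}\,\frac L\alpha\right)^{1/(r-j+2^j-1)},$$
where $0^0=1$. All constants hidden in our asymptotic notation are absolute. In particular, they do not depend on $r$.

▶ **Theorem 1.** *Assume (1). For $1\le r\le\lceil\ln L\rceil$,*
$$S_r=\Theta\left(\frac k{\epsilon^2}+F_r\big(\epsilon\sqrt\Lambda\big)\right)\qquad\text{and}\qquad T_r=O\left(\frac k{\epsilon^2}+F_r(\epsilon)\right).$$
*For $r\ge\lceil\ln L\rceil$, both $S_r$ and $T_r$ are $\Theta(k/\epsilon^2+\ln L)$.*

▶ **Theorem 2.** *Assume (1). For every $r$ we have $S_r\le T_r=O(\Lambda\cdot S_r)$. The factor $\Lambda$ is attained for $r=1$:*
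$$T_1=\Theta\left(\frac{\log(1/\delta)\log n}{\epsilon^2}\right),\qquad S_1=\Theta\left(\frac{\log(1/\delta)\log n}{\epsilon^2\log(2/\epsilon)}\right).$$

So for constant $\epsilon$, and in the range (1), the worst-case form of the conjecture holds with only a constant-factor loss, uniformly in $r$ and $\delta$. As $\epsilon\to0$, however, the speedup is unbounded. For $\epsilon=n^{-1/20}$ and $\delta=1/4$, one round of sampling queries is within a constant factor of full adaptivity, whereas one round of group tests costs $\Theta(\log n)$ times more.

Two special cases with $\epsilon=1$ illustrate the formula. Both hold for either kind of query.

- For $\delta=1/4$ and $r\le\lceil\ln L\rceil$, the complexity is $\Theta(r\log^{1/r}n)$.
- For $\delta=1/n$, it is $\Theta\big(\log^{1+1/(2^r-1)}n\big)$. Hence $\log_2\log_2\log_2n-O(1)$ rounds are necessary and sufficient for $O(\log n)$ queries. The same exponents occur in Valiant's analysis of parallel maximum finding [17].

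We use several known ideas. Hiding the scale of $d$ is the basis of [1, 3, 5, 15]. Answering very large queries by fresh items, and counting the nodes of the resulting decision tree, is in the spirit of [2, 7, 8]. Comparing a set with a reference set by sampling their union comes from [6]. Estimating from the total number of positive tests in a dilution series is due to Fisher [13]. The main new ingredient is the simulation in Section 3. It adds defective items where the queries overlap heavily, so that each query is useful at few scales.

Section 2 sets up a general way to simulate an oracle. Sections 3 and 4 apply it to sampling queries and to non-adaptive group tests. Section 5 contains the algorithms and completes the proofs of Theorems 1 and 2.

## 2 Preliminary Results

Put $\lambda=1+\epsilon$, so that $\lambda^3\le1+7\epsilon$. Note that $\epsilon^2\Lambda\le1$. Let $I_x$ be the random set that contains each item independently with probability $x$. The *transcript* of a run consists of the random seed of the algorithm, its queries and their answers.

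We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(\pi,x)$ for the relative entropy of a coin of bias $\pi$ with respect to a coin of bias $x$. For $0<x\le b\le\pi\le1/2$ we have the standard bounds
$$\mathrm{kl}(0,x)\le2x,\qquad \mathrm{kl}(b,x)\le\min\Big\{b\ln\frac bx,\ \frac{2(b-x)^2}x\Big\},\qquad \mathrm{kl}(\pi,x)\le\mathrm{kl}(b,x)+(\pi-b)\ln\frac{2\pi}x. \tag{2}$$
The last one follows from convexity in $\pi$. If an event has probability at least $1/4$ under $\mu$ and at most $2\delta^{10}$ under $\nu$, then data processing gives
$$\mathrm{KL}(\mu\,\|\,\nu)\ge\tfrac14\ln\frac1{2\delta^{10}}-\ln2\ge k. \tag{3}$$

▶ **Lemma 3.** *If $N$ is a sum of independent $\{0,1\}$-valued variables, some of which may be constant, then*
$$\mathbf E\Big[\frac1{1+N}\Big]\le\min\Big\{1,\frac1{\mathbf E[N]}\Big\}\le\frac2{1+\mathbf E[N]}.$$

**Proof.** The left-hand side equals $\int_0^1\mathbf E[t^N]\,dt\le\int_0^1e^{-(1-t)\mathbf E[N]}\,dt$. ◀

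Call an algorithm *reliable* if its failure probability is at most $\delta^{10}$. The median of $101$ parallel copies of an algorithm with failure probability $\delta$ fails with probability at most $(4\delta(1-\delta))^{101/2}\le\delta^{10}$. It therefore suffices to prove the lower bounds for reliable algorithms.

▶ **Lemma 4.** *Let $p\ge n^{-3/4}$ and $\lambda^3p\le p'\le1$. A reliable algorithm outputs $D\ge\lambda^2pn$ on $I_p$ with probability at most $2\delta^{10}$. It outputs $D<\lambda^2pn$ on $I_{p'}$ with probability at most $2\delta^{10}$.*

**Proof.** If the algorithm succeeds, these events require $|I_p|\ge\lambda pn$ and $|I_{p'}|<p'n/\lambda$, respectively. By the Chernoff bound and (1), each of these has probability at most $\exp(-\epsilon^2n^{1/4}/8)\le\delta^{10}$. ◀

A *simulator* answers the queries of an algorithm while it builds the set $I$. It labels each item *open*, *good* or *defective*, and initially all items are open. It has three operations, which it chooses as a function of the past.

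- $\mathrm{Toss}(v,\pi)$: the open item $v$ becomes defective with probability $\pi$, and good otherwise.
- $\mathrm{Scan}(Q,\pi)$: go through $Q$ in a fresh uniformly random order, and toss each open item met with bias $\pi$. Stop at the first defective item, old or new, and return it. If there is none, answer "empty".
- $\mathrm{Plant}(Q)$: choose uniformly one of the $q'\ge1$ currently open items of $Q$, make it defective, and return it.

Every query is answered by one scan or one plant. The simulator also has a *target* $x\in(0,1)$. When the algorithm halts, all remaining open items are tossed with bias $x$, and $I$ is the resulting set of defective items. All the answers are consistent with $I$, so any bound on the number of queries of the algorithm also holds in the simulation. The *cost* of the simulator is
$$\mathbf E\left[\sum_{\text{tosses}}\mathrm{kl}(\pi,x)+\sum_{\text{plants}}\ln\frac{|I\cap Q|}{xq'}\right].$$

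▶ **Lemma 5.** *The relative entropy of the simulated transcript with respect to the transcript on $I_x$ is at most the cost of the simulator.*

**Proof.** Fix the seed of the algorithm. Consider a reference process that first draws $I=I_x$ and then follows the rules of the simulator, with two changes. A toss reveals the true status of the item. A plant is replaced by a true sampling query. If that query does not return an open item, the labels are abandoned and the remaining queries are answered by the true oracle. Given $I$, every answer in this process is a fresh uniform sample. Its transcript is therefore distributed as the transcript on $I_x$.

Now take a complete record of a simulation: the scan orders, the outcomes of all tosses and the planted items. The record determines $I$, and each item is tossed or planted exactly once. Compare the probabilities of this record in the two processes.

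- The scan orders contribute equal factors.
- A toss contributes $\pi$ or $1-\pi$ in the simulation, and $x$ or $1-x$ in the reference process.
- A plant contributes $1/q'$ in the simulation, and $x/|I\cap Q|$ in the reference process.

The expected logarithm of the ratio is therefore the cost. The transcript is a function of the record, so the lemma follows by data processing. ◀

We say that a scan makes a *find* if one of its tosses creates a defective item. The probability that $\mathrm{Scan}(Q,b)$ makes a find is $b$ times its expected number of tosses. For $b>0$, this scan therefore costs
$$\frac{\mathrm{kl}(b,x)}b\cdot\mathbf{Pr}[\text{find}]. \tag{4}$$

Suppose that a planted query $Q$ has $q$ open items at the start of its round. Let $V(Q)$ be the number of its defective items just before the final tosses. Those tosses add at most $xq$ defective items to $Q$ in expectation. Using $\ln y\le y-1$, and conditioning on the start of the round, the plant costs at most
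$$\frac{\mathbf E[V(Q)]}{xq}+\mathbf E\Big[\ln\frac q{q'}\Big]. \tag{5}$$

## 3 Lower Bound for Sampling Queries

We first describe the argument informally. We hide the density $x$ of $I$ in a nested sequence of random windows on the logarithmic scale. In each round the simulator acts as if $x$ were the top $b$ of the current window. Its answers then say nothing about the smaller windows, and the algorithm errs with constant probability. If the cost is below $k$, this contradicts (3).

A query is cheap to simulate in two cases. If few of its defective items are ever exposed, we can plant a fresh answer. If almost all of them are exposed, a scan rarely makes a find. The difficulty is that a query may stay between these cases over many scales, because part of it is shared with many other queries. The algorithm in Section 5 exploits exactly this. We counter it by raising the density on the heavily shared items to about $\epsilon^2\sqrt{fb}$, where $f$ measures the sharing. This is cheap, and it changes with the scale like $\sqrt b$ instead of $b$. As a result, each query passes quickly from one cheap case to the other.

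▶ **Theorem 6.** *Assume (1). For every $r$ we have $S_r=\Omega(k/\epsilon^2+\ln L)$. If $r\le\lceil\ln L\rceil$, then also $S_r=\Omega(F_r(\epsilon\sqrt\Lambda))$.*

**Proof.** Let $A$ be a reliable $r$-round algorithm that makes at most $s$ sampling queries. Empty rounds are allowed. The claimed bounds are $o(n^{1/4})$, so we may assume that $s\le n^{1/4}$. Put $\alpha=\epsilon\sqrt\Lambda$.

By (2), for $b\le1/2$,
$$\mathrm{kl}(b,b/\lambda^3)\le98\,\epsilon^2b. \tag{6}$$
Take $b=n^{-1/2}$ and the target $b/\lambda^3$, and answer every query by $\mathrm{Scan}(Q,b)$. This produces the transcript on $I_b$, and by (4) it costs at most $98\epsilon^2s$. Lemmas 4 and 5 and (3) give
$$s\ge\frac k{98\epsilon^2}. \tag{7}$$

Let $c_0\ge196$ be a sufficiently large absolute constant and let $B=c_0s/k$. Then $B\epsilon^2\ge2$. Define
$$w_0=3\Lambda,\qquad w_{i+1}=B\kappa_iw_i,\qquad\text{where }\kappa_0=\epsilon^2\text{ and }\kappa_i=w_i\text{ for }i\ge1.$$
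We have $w_{i+1}\ge2w_i$. Also $w_1=3\Lambda B\epsilon^2\ge2\Lambda+B\epsilon^2$, and $Bw_j=(3B^2\alpha^2)^{2^{j-1}}$ for $j\ge1$. Hence
$$e^{-w_1}\le1/B\qquad\text{and}\qquad w_j\le2\alpha(2B\alpha)^{2^j-1}\quad(j\ge1). \tag{8}$$

Put $P_m=(1+s/m)^m$ and $P_0=1$. The main step is to show that, for every $1\le j\le r$ and $m=r-j$,
$$w_j+(P_m-1)\big(w_j+\ln(10s^2)\big)>L/32. \tag{9}$$
Suppose that (9) fails for some $j$.

**The hidden density.** Choose $\ln b_j$ uniformly in $[-5L/8,-L/2]$. For $i=j-1,\dots,0$, choose $\ln b_i$ uniformly in $[\ln b_{i+1}-w_{i+1}/2,\ \ln b_{i+1}]$. Choose an independent fair bit $\beta$, and let the target be $x=b_0\lambda^{-3\beta}$. The windows $[b_ie^{-w_i},b_i]$ are nested and contain $x$. Since $w_j\le L/32$,
$$n^{-3/4}\le b_ie^{-w_i}\le x\le b_i\le n^{-1/2}\qquad(0\le i\le j).$$
We call the first $m$ rounds the *opening rounds*, and the last $j$ rounds the *stages* $j-1,\dots,0$, in this order. For a query $Q$, we write $q=q(Q)$ for its number of open items at the start of its round.

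**The opening rounds.** Let $M=10s^2e^{w_j}$. If some query of the round satisfies $1/M<b_jq<M$, the simulator *gives up*. It then answers all remaining queries, in this round and in all later ones, by $\mathrm{Scan}(Q,x)$. Otherwise it plants the queries with $b_jq\ge M$ and then applies $\mathrm{Scan}(Q,0)$ to the others.

**Stage $i$.** Write $b=b_i$, and let $s_i$ be the number of queries of the stage. For each item $v$ that is open at the start of the stage, define
$$f(v)=\sum_{Q\ni v}\frac1{q(Q)},\qquad h(v)=\min\big\{f(v),\sqrt{f(v)b}\big\},$$
where the sum is over the queries of the stage. Then $\sum_vf(v)\le s_i$. Call $v$ *heavy* if $f(v)>b$.

For a query with $q\ge1$, let $K(Q)$ be its number of defective items at the start of the stage, and let $h(Q)$ be the sum of $h$ over its $q$ open items. Put
$$R(Q)=\frac{K(Q)+h(Q)}{bq}.$$
Call $Q$ *light* if $q\ge1$ and $R(Q)\le e^{-6w_i}$. The simulator does the following.

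1. It tosses every heavy item $v$ with bias $\pi(v)=b+\epsilon^2h(v)$.
2. It plants every light query.
3. It applies $\mathrm{Scan}(Q,b)$ to every other query.

For heavy $v$ we have $h(v)>b$, and so $\pi(v)\le2h(v)\le2\sqrt{sb}\le1/2$. Queries with $q=0$ cost nothing, and we ignore them below.

▷ **Claim 7.** The simulator gives up with probability at most $1/2$. The opening rounds cost at most $1/2$ in total.

*Proof.* Fix the seed of $A$. For each position in the sequence of queries, also fix a random order of $X$, to be used for the scan or plant at that position. Consider the variant that never gives up, plants when $b_jq\ge1$, and scans with bias $0$ otherwise. It is well defined, because $b_jq\ge1$ implies $q>s$. It agrees with the simulator until the latter gives up.

As $b_j$ varies, a round of $t$ queries has at most $t+1$ different outcomes. By induction on the number of rounds, the resulting tree of runs contains at most $\max\prod_{l=1}^m(t_l+1)-1$ queries, where the maximum is over $t_1+\dots+t_m\le s$. This is at most $P_m-1$. Each of these queries can cause giving up only when $\ln b_j$ lies in a fixed interval of length $2\ln M$. So the probability of giving up is at most $16(P_m-1)(\ln M)/L$. This is at most $1/2$ because (9) fails.

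A scan with bias $0$ costs at most $2xq\le2/M\le1/(2s)$, and a scan with bias $x$ costs nothing. Before the final tosses, an item becomes defective only as the answer to a query or in step 1 of a stage. Since $\pi(v)\le2f(v)$, a planted query has $\mathbf E[V(Q)]\le3s$. It also has $q'\ge q-s$ and $xq\ge10s^2$. By (5) it costs at most $5s/(xq)\le1/(2s)$. ◁

▷ **Claim 8.** Condition on the hidden parameters and on the history before a stage.

(a) Every light query has $q'\ge(1-2R(Q))q\ge q/2$.

(b) A scanned query makes a find with probability at most $\min\{1,\,2/(\epsilon^2R(Q))\}$.

(c) An open item $v$ becomes defective during the stage with probability at most $2h(v)$.

*Proof.* (a) The query contains at most $h(Q)/b\le R(Q)q$ heavy items. At most $s$ items were planted before it. Since $f\ge1/q$ on its open items,
$$R(Q)q\ge h(Q)/b\ge\min\{1/b,\sqrt{q/b}\}\ge n^{1/4}\ge s.$$
So at most $2R(Q)q$ of its items have stopped being open.

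(b) Draw in advance a toss for every item that is open at the start of the stage. Use bias $\pi(v)$ for heavy items and $b$ for the others, and let $J$ be the set of successes. The answer to a scanned query $Q$ is uniform among its items that were already defective, were planted, or lie in $J$. A non-heavy item $v$ can be the find of $Q$ only if $v\in J$. By Lemma 3, this find has probability at most
$$b\cdot\mathbf E\left[\frac1{1+K(Q)+|(J\cap Q)\setminus\{v\}|}\right]\le\frac{2b}{K(Q)+\mathbf E|J\cap Q|}. \tag{10}$$
Every open item $u$ lies in $J$ with probability at least $\epsilon^2h(u)$. So the last denominator is at least $\epsilon^2R(Q)bq$. Summing over $v$ gives (b).

(c) For heavy items this is the inequality $\pi(v)\le2h(v)$. Any other item becomes defective only by being planted or found in a query $Q$ that contains it. For each such $Q$ this has probability at most $2/q$. For a plant use (a), and for a find use (10) and $\mathbf E|J\cap Q|\ge bq$. The sum over $Q$ is at most $2f(v)=2h(v)$. ◁

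▷ **Claim 9.** Averaged over the hidden parameters, the stages cost at most $Ck/c_0$ in total, where $C$ does not depend on $c_0$.

*Proof.* Consider stage $i$. By (2) and (6), $\mathrm{kl}(b,x)=O(\kappa_ib)$. Given $b_j,\dots,b_{i+1}$ and the history before the stage, $\ln b$ is uniform on an interval of length $w_{i+1}/2$. The history determines $f$, $q$ and $K$. We bound each part of the cost by a function of $b$ and integrate over $\ln b$.

Regard $R(Q)$ as a function of $b$. It is continuous and piecewise smooth, and $\sqrt b\,R(Q)$ is non-increasing. So for every $\psi\ge0$,
$$\int_0^\infty\psi(R(Q))\,\frac{db}b\le2\int_0^\infty\psi(R)\,\frac{dR}R. \tag{11}$$

*Heavy items.* Put $u=f(v)/b>1$. Then $h(v)=f(v)/\sqrt u$ and $2\pi(v)/x\le4\sqrt u\cdot b/x$. Moreover, $\ln(b/x)\le3$ for $i=0$, and $\ln(b/x)\le w_i$ for all $i$. By (2), the toss of $v$ costs
$$O\big(\kappa_if(v)u^{-1/2}(1+\ln u)\big).$$
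The integral of this over $\ln b$ is $O(\kappa_if(v))$, and the sum over $v$ is $O(\kappa_is_i)$.

*Scans.* By (4), Claim 8(b) and (11), the integral for one query is
$$O(\kappa_i)\int_{e^{-6w_i}}^\infty\min\Big\{1,\frac2{\epsilon^2R}\Big\}\frac{dR}R=O\big(\kappa_i(w_i+\Lambda)\big)=O(\kappa_iw_i).$$

*Plants, ignoring later stages.* In (5), first count only the items that are defective by the end of stage $i$. By Claim 8(a) and (c), this part of the cost of a light query is at most
$$\frac{K(Q)+2h(Q)}{xq}+4R(Q)\le6e^{w_i}R(Q).$$
By (11), its integral is at most $12e^{-5w_i}=O(\kappa_i)$.

The three parts thus have conditional expectation $O(\kappa_iw_is_i/w_{i+1})=O(s_i/B)$. Since $\sum_is_i\le s$, their total over all stages is $O(s/B)=O(k/c_0)$.

*The effect of later stages on plants.* It remains to count, in (5), the items that become defective in a later stage $l<i$. Write $f_l,h_l$ for the functions of stage $l$. Let $g(v)$ be the sum of $1/q(Q)$ over the light queries $Q\ni v$ of stage $i$. By Claim 8(c), stage $l$ adds at most
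$$\mathbf E\Big[\frac2x\sum_vg(v)h_l(v)\Big]$$
to the cost of these queries, where $v$ ranges over the items open at the start of stage $l$. Such items were not heavy in stage $i$, so $g(v)\le f(v)=h(v)$. Therefore, on every run,
$$\sum_vg(v)^2\le\sum_{Q\text{ light}}\frac{h(Q)}{q(Q)}\le sb_ie^{-6w_i},\qquad\sum_vh_l(v)^2\le b_l\sum_vf_l(v)\le sb_i.$$
By the Cauchy–Schwarz inequality, the added cost is at most $2se^{-2w_i}$. Using $w_i\ge3\cdot2^i$ and (8), the sum over all pairs $l<i$ is at most
$$2s\sum_{i\ge1}ie^{-2w_i}\le2se^{-w_1}\le2k/c_0.\qquad◁$$

For large $c_0$, the average cost is now at most $1/2+Ck/c_0<k$. Say that $A$ *errs* if either $\beta=1$ and $D\ge b_0n/\lambda$, or $\beta=0$ and $D<b_0n/\lambda$. On $I_x$ it errs with probability at most $2\delta^{10}$, by Lemma 4.

In the simulation, the decision to give up does not depend on $\beta$. If the simulator does not give up, the transcript does not depend on $\beta$ either. So there $A$ errs with probability at least $1/4$. Apply Lemma 5 for each value of the hidden parameters, and apply (3) to the joint law of these parameters and the transcript. It follows that the average cost is at least $k$. This contradiction proves (9).

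**Conclusion.** Take $j=1$ in (9). Since $P_m\le e^s$ and $w_1=O(s)$, we get $L=O(se^s)$, that is, $s=\Omega(\ln L)$. Together with (7), this is the first assertion.

Next we show that, for every $j$,
$$L=O(2^mP_mw_j). \tag{12}$$
There are three cases.

- If $m=0$, this is (9).
- If $w_j\ge k$, then (8) gives $\ln s\le\ln B+\ln k\le2w_j$, and (12) again follows from (9).
- Otherwise $m\ge1$ and $w_{j+1}=Bw_j^2\le c_0sw_j$. Applying (9) with $j+1$ gives $L=O(sP_{m-1}w_j)$. Now (12) follows from $sP_{m-1}\le emP_m$.

Finally, let $r\le\lceil\ln L\rceil$. Then $m=O(s)$, so $1+s/m=O(s/m)$ when $m\ge1$. By (8) and (12), there is an absolute constant $C'$ such that
$$\frac L\alpha\le\Big(\frac{C's}m\Big)^m\Big(\frac{C's\alpha}k\Big)^{2^j-1}$$
for all $j$, where the first factor is $1$ if $m=0$. This says that $C's\ge F_r(\alpha)$. ◀

## 4 Lower Bound for Non-Adaptive Group Tests

Without examples, the factor $\Lambda$ can be removed from the argument. A query that contains a known defective item then carries no information.

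▶ **Theorem 10.** *Assume (1). Then $T_1=\Omega(kL/\epsilon^2)$.*

**Proof.** Let $A$ be a reliable non-adaptive algorithm with at most $s$ group tests. Fix $y\in[n^{-3/4},n^{-1/2}]$ and put $b=(1+28\epsilon)y$.

Define an algorithm $A'$ as follows. It draws its own copy $Y$ of $I_y$ and runs $A$ on the union of $Y$ with the hidden set. For this it only needs to ask the queries that are disjoint from $Y$. If the hidden set is $I_x$, the union is distributed as $I_{p(x)}$, where $p(x)=x+y-xy$. We have
$$p(b)-p(y)=28\epsilon y(1-y)\ge7\epsilon\,p(y),$$
and so $p(b)\ge\lambda^3p(y)$.

Answer the queries of $A'$ by $\mathrm{Scan}(Q,b)$, with target $y$. This produces its transcript on $I_b$. By Lemmas 4 and 5 and (3), the cost is at least $k$.

On the other hand, a query $Q$ of $A$ is asked with probability at most $e^{-y|Q|}$. It then makes a find with probability at most $b|Q|\le29y|Q|$. By (2) and (4),
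$$k\le O(\epsilon^2)\cdot\mathbf E\Big[\sum_Qy|Q|e^{-y|Q|}\Big].$$
The distribution of the queries of $A$ does not depend on $y$. Integrate over $\ln y$, which ranges over an interval of length $L/4$. Each query contributes at most $1$ to the integral of the sum, and hence $kL=O(\epsilon^2s)$. ◀

## 5 Upper Bounds

One extra query $X$ in the first round detects the case $d=0$. We therefore assume $d\ge1$ and estimate $\theta=\ln d\in[0,L]$. If $|\hat\theta-\theta|\le\epsilon/4$, then $D=\lfloor e^{\hat\theta+\epsilon/4}\rfloor$ is a correct output.

For real $z$, a *$z$-test* contains each item independently with probability $1-\exp(-e^{-z})$. It is positive with probability $1-\exp(-e^{\theta-z})$.

**Algorithm 1** Locate$([u,v],\eta)$

1. Let $\rho=100(\eta+k)/\eta^2$, and let $Z$ be the set of multiples of $1/\rho$ in $[u-1,v+1]$.
2. Make one independent $z$-test for each $z\in Z$. Let $Y$ be the number of positive answers.
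3. Let $\psi(t)=\sum_{z\in Z}(1-\exp(-e^{t-z}))$. Output a point $\hat\theta\in[u,v]$ that minimizes $|\psi(\hat\theta)-Y|$.

▶ **Lemma 11.** *Locate is non-adaptive and makes $O\big(1+(v-u+1)(\eta+k)/\eta^2\big)$ group tests. If $\theta\in[u,v]$, then $\mathbf{Pr}[|\hat\theta-\theta|>\eta]\le\delta e^{-\eta}/8$.*

**Proof.** The number of tests is $|Z|$. For the error bound we may assume $v-u>\eta$.

Let $G$ be minus the logarithm of a standard exponential variable. Then $\psi(t)$ is the expected number of $z\in Z$ with $z\le t+G$, and $\mathbf{Pr}[|G|\le1]>1/2$. Hence, whenever $[t,t+\eta]\subseteq[u,v]$,
$$\psi(t+\eta)-\psi(t)\ge(\rho\eta-1)/2\ge1+\rho\eta/4.$$
Since $\psi$ is increasing and $\mathbf E[Y]=\psi(\theta)$, an error larger than $\eta$ implies $|Y-\mathbf E[Y]|\ge1+\rho\eta/4$.

The log-odds of a positive answer to the $z$-test is $g_z=\ln(\exp(e^{\theta-z})-1)$. Its derivative in $z$ is at most $-1$, so the numbers $g_z$ are at least $1/\rho$ apart. Let $\Phi(t)=\ln\mathbf E[e^{tY}]$. Then
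$$\Phi'(t)=\sum_z\frac1{1+e^{-g_z-t}},$$
which is the expected number of $z$ with $g_z+t\ge\xi$ for a standard logistic variable $\xi$. It follows that $|\Phi'(t)-\Phi'(0)|\le\rho|t|+1$, and therefore
$$\ln\mathbf E\big[e^{t(Y-\mathbf E[Y])}\big]\le\rho t^2/2+|t|.$$
Markov's inequality with $t=\pm\eta/4$ bounds the error probability by $2e^{-\rho\eta^2/32}\le2\delta^3e^{-3\eta}\le\delta e^{-\eta}/8$. ◀

The next procedure is the only one that uses examples. It counts the defective items of one random set $H$, and then compares $H$ with fresh random sets of the same density. Both sides of the comparison grow with $d$, so it stays balanced over many scales. Let $\gamma=c\epsilon$ and $t=\lceil Ck/\gamma^2\rceil$, where $c\le1/10$ is a small constant and $C$ is a large one.

**Algorithm 2** Reference$(z)$

1. Let $p=\min\{1,\,100k\gamma^{-5/4}e^{-z}\}$. Draw independent sets $H,H_1,\dots,H_t$, each containing every item independently with probability $p$.
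2. Query $H$ a total of $t$ times. Let $\hat M$ be the number of distinct items returned.
3. Query each set $H\cup H_l$ once. Let $\hat\varphi$ be the fraction of these queries that return an item of $H$.
4. Output $\hat d=\big(\hat M/\hat\varphi-(1-p)\hat M\big)/p$, or $1$ if this is not a positive number.

▶ **Lemma 12.** *Given an interval $[u,v]$ that contains $\theta$, one round of*
$$O\left(\frac k{\epsilon^2}\Big(1+\frac{v-u}\Lambda\Big)\right)$$
*sampling queries determines $\theta$ within $\epsilon/4$, with probability at least $1-\delta/2$.*

**Proof.** We first analyze Reference$(z)$ when $|z-\theta|\le1+\Lambda/4$. In that case $pd\le400k\gamma^{-3/2}$, and either $p=1$ or $pd\ge25k/\gamma$. Let $M=|H\cap I|$. For large $C$, each of the following three statements fails with probability at most $\delta/8$, given the earlier ones.

First, $pd/2\le M\le2pd$. This follows from the Chernoff bound, and it is trivial for $p=1$.

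Second, $(1-\gamma)M\le\hat M\le M$. Otherwise, step 2 misses some set of $a=\lceil\gamma M\rceil$ items of $H\cap I$. Since $t/M\ge2\ln(e/\gamma)$, this has probability at most
$$\binom Mae^{-at/M}\le(e/\gamma)^ae^{-at/M}\le e^{-\gamma t/2}.$$

Third, $|\hat\varphi-\varphi|\le\gamma$, where $\varphi=\mathbf E[M/(M+N)]$ and $N$ is binomial with parameters $d-M$ and $p$. This is Hoeffding's inequality, applied conditionally on $H$.

Assume that all three hold. If $p=1$, then $\hat d=\hat M$ and $M=d$. If $p<1$, then Jensen's inequality and Lemma 3 give
$$M+\mathbf E[N]-1\le M/\varphi\le M+\mathbf E[N]=(1-p)M+pd.$$
In particular $\varphi\ge1/3$, and hence $|p\hat d-pd|\le O(\gamma M)+1=O(\gamma pd)$. In both cases, $|\ln\hat d-\theta|\le\epsilon/4$ when $c$ is small enough.

Now take $O(1+(v-u)/\Lambda)$ points $z$ such that every point of $[u,v]$ is within $\Lambda/4$ of one of them. In a single round, run Reference$(z)$ for all these points and, independently, run Locate$([u,v],1)$. Use the estimate of the point $z$ nearest to the output of Locate. With probability at least $1-\delta/8$, this point satisfies $|z-\theta|\le1+\Lambda/4$. The total failure probability is thus at most $\delta/2$. Locate makes $O(k(v-u+1))$ queries, which is within the stated bound because $\epsilon^2\Lambda\le1$. ◀

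▶ **Theorem 13.** *Assume (1). For every $r\ge1$,*
$$T_r=O\big(k/\epsilon^2+F_r(\epsilon)\big)\qquad\text{and}\qquad S_r=O\big(k/\epsilon^2+F_r(\epsilon\sqrt\Lambda)\big).$$

**Proof.** Let $\alpha=\epsilon$ for group tests and $\alpha=\epsilon\sqrt\Lambda$ for sampling queries. Put $s=\max\{r,\,k/\epsilon^2,\,F_r(\alpha)\}$. The term $j=1$ in $F_r$ shows that $r\le eF_r(\alpha)$. So it suffices to give an algorithm with $O(s)$ queries.

Define
$$\eta_i=2^i\alpha\,(s\alpha/k)^{2^i-1}\qquad(1\le i\le j),$$
where $j$ is the first index at most $r$ for which this value is at least $k$, and $j=r$ if there is none. Put $m=r-j$ and $\eta_i=(2s/m)\,\eta_{i-1}$ for $j<i\le r$. Then $\eta_1\ge2\alpha^2/\epsilon^2\ge2$ and $\eta_i\ge2\eta_{i-1}$. Since $s\ge F_r(\alpha)$, we also have $\eta_r\ge L$.

Start with $\hat\theta=0$. For $i=r,\dots,2$, use one round to replace $\hat\theta$ by the output of
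$$\mathrm{Locate}\big([\hat\theta-\eta_i,\hat\theta+\eta_i],\ \eta_{i-1}\big).$$
This round makes $O\big(\eta_i(\eta_{i-1}+k)/\eta_{i-1}^2\big)$ queries.

- For $i\le j$, we have $\eta_{i-1}<k$ and $\eta_i/\eta_{i-1}^2=2^{2-i}s/k$. The round therefore makes $O(2^{-i}s)$ queries.
- For $i>j$, we have $\eta_{i-1}\ge k$. The round therefore makes $O(s/m)$ queries.

The total is $O(s)$. By Lemma 11, after these rounds $|\hat\theta-\theta|\le\eta_1$, except with probability at most $(\delta/8)\sum_{i\ge1}e^{-2^i}\le\delta/8$.

In the last round we work on the interval $[\hat\theta-\eta_1,\hat\theta+\eta_1]$. With group tests, run Locate with accuracy $\epsilon/4$. With sampling queries, apply Lemma 12 and note that $\eta_1\ge2\Lambda$. In either case the round makes $O(k\eta_1/\alpha^2)=O(s)$ queries and fails with probability at most $\delta/2$. ◀

**Proof of Theorems 1 and 2.** Clearly $S_r\le T_r$. For $r\le\lceil\ln L\rceil$, Theorem 1 follows from Theorems 6 and 13.

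Let $r=\lceil\ln L\rceil$ and $s=e\max\{r,k/\epsilon^2\}$. For every $1\le j\le r$ and $m=r-j$,
$$(s/m)^m(s\epsilon/k)^{2^j-1}\ge e^r/\epsilon\ge L/\epsilon.$$
Thus $F_r(\epsilon)\le s$, and $O(k/\epsilon^2+\ln L)$ group tests suffice for this and every larger number of rounds. Theorem 6 gives the matching lower bound. This proves Theorem 1.

Each term of $F_r(\alpha)$ is proportional to $\alpha^{-2^j/(r-j+2^j-1)}$, and this exponent lies in $[-2,0]$. Hence $F_r(\epsilon)\le\Lambda\,F_r(\epsilon\sqrt\Lambda)$, and Theorem 1 gives $T_r=O(\Lambda S_r)$ for every $r$. Finally, $F_1(\alpha)=kL/\alpha^2$, and $\Lambda=O(L)$ by (1). The stated values of $S_1$ and $T_1$ now follow from Theorems 1 and 10. ◀
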